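# A Short Proof of the Jenish–Prucha Central Limit Theorem for Arrays of Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Jenish and Prucha (2009) proved a central limit theorem (CLT) for triangular arrays of nonstationary α- or φ-mixing random fields on irregular lattices whose sites are a minimum distance apart. Their theorem assumes uniform square integrability after scaling, a lower bound on the variance, and several mixing rates. This paper gives a short proof of both parts of the theorem. The proof works with neighborhoods of fixed radius, and it quotes only standard covariance inequalities and Lévy's continuity theorem. With the other assumptions unchanged, it also shows that two of the rate conditions can be replaced by $\alpha_{2,2}(m)\to0$ and $\sum_m m^{d-1}\alpha_{1,\infty}(m)<\infty$.

## 1 Introduction

Spatial data are seldom stationary or evenly spaced, and in many spatial models the law of each observation changes with the sample size. The CLT of Jenish and Prucha (2009, Theorem 1), henceforth JP, allows for all of these features. It also permits trending moments and sample regions of any shape.

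The proof in JP follows Bolthausen (1982) and Guyon (1995). Each site is given a neighborhood whose radius grows with the sample. The radius must grow fast enough to decouple the site from the rest of the field, but slowly enough for a Taylor expansion to be accurate. Meeting both demands takes sharp moment estimates, including a count of four-point configurations. Nonstationarity adds a further complication: the variances of the truncated sums need not converge, which JP handle by a diagonal subsequence argument.

This paper proves the same theorem without these steps. The proof rests on three observations.

1. If distant sites are added one at a time, farthest first, their total effect is bounded by the tail of a convergent series, uniformly in the sample size. The radius can therefore stay fixed as the sample grows, and crude bounds suffice for all other terms.
2. Subtracting a linear function from $e^{itx}$ gives a test function whose derivative has mean zero at the sum. The variance of the sum then never has to be compared with its local approximation.
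3. Each truncated sum can be compared with the normal law having its own variance. Both characteristic functions are Lipschitz in the $L_2$ distance, so the truncation is removed by the triangle inequality.

The ingredients have a history. The local expansion is due to Stein (1972), and we use it in essentially the form given by Bolthausen (1982). Deriving a differential equation for the characteristic function is the method of Tikhomirov (1980). Telescoping a covariance term by term comes from the Lindeberg-type proofs of Rio (1995) and, for stationary fields, Dedecker (1998). The contribution here is their combination into a short, complete proof at the generality of JP. Section 3 compares it with earlier arguments.

Section 2 fixes notation and states the covariance inequalities. Section 3 presents the CLT, and Section 4 concludes. The proofs are in the appendices and use none of the lemmas of JP.

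## 2 Mixing Coefficients and Covariance Inequalities

We equip $\mathbb R^d$, $d\ge1$, with the maximum metric $\rho$. For sets of sites, $\rho(U,V)$ is the distance between $U$ and $V$, and $|U|$ is the number of elements of $U$. Sites are denoted by $j$ and $l$, and $i$ is the imaginary unit.

**Assumption 1.** The set $D\subset\mathbb R^d$ is countably infinite, and for some $\rho_0>0$ any two distinct points of $D$ are at distance at least $\rho_0$.

Let $\{Z_{j,n};\,j\in D_n,\,n\in\mathbb N\}$ be real random variables, where each $D_n$ is a finite subset of $D$. For σ-algebras $\mathcal A$ and $\mathcal B$, put
$$
\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|,\qquad
\varphi(\mathcal A,\mathcal B)=\sup|P(A\mid B)-P(A)|.
$$
The suprema run over $A\in\mathcal A$ and $B\in\mathcal B$, with $P(B)>0$ in the second. Note that $\alpha\le\varphi$.

**Definition 1.** For $U\subseteq D_n$ let $\mathcal F_n(U)=\sigma(Z_{j,n};\,j\in U)$. For $p,q\in\mathbb N\cup\{\infty\}$ and integers $m\ge1$, set
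$$
\alpha_{p,q}(m)=\sup_n\,\sup\{\alpha(\mathcal F_n(U),\mathcal F_n(V)):\ U,V\subseteq D_n,\ |U|\le p,\ |V|\le q,\ \rho(U,V)\ge m\}.
$$
Define $\varphi_{p,q}(m)$ in the same way. Both coefficients are set to $1$ at $m=0$, and a non-integer argument is rounded down.

These are the coefficients that JP write with a bar.

**Definition 2.** For $u\in(0,1)$, put
$$
Q_X(u)=\inf\{x:P(X>x)\le u\},\qquad \alpha_{\rm inv}(u)=\sup\{m\in\mathbb N\cup\{0\}:\alpha_{1,1}(m)>u\}.
$$

Under Lebesgue measure on $(0,1)$, the function $Q_X$ has the law of $X$. In particular, $\int_0^1Q_{|X|}^2(u)\,du=EX^2$.

Let $X$ and $Y$ be real and square integrable, and let $\alpha$ and $\varphi$ be the coefficients between $\sigma(X)$ and $\sigma(Y)$. We use the inequalities
$$
|\operatorname{Cov}(X,Y)|\le4\int_0^{\alpha}Q_{|X|}(u)\,Q_{|Y|}(u)\,du,\tag{1}
$$
$$
|\operatorname{Cov}(X,Y)|\le2\varphi^{1/2}\|X\|_2\|Y\|_2.\tag{2}
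$$
The first is due to Rio (1993); see also Bradley (2007, Vol. 1, p. 320). The second is due to Ibragimov (1962). For bounded variables, (1) gives
$$
|\operatorname{Cov}(X,Y)|\le8\alpha\,\|X\|_\infty\|Y\|_\infty.\tag{3}
$$
The constant $8$ allows $Y$ in (3) to be complex, by treating its real and imaginary parts separately.

## 3 Central Limit Theorem

Write $S_n=\sum_{j\in D_n}Z_{j,n}$ and $\sigma_n^2=\operatorname{Var}(S_n)$. Given positive constants $c_{j,n}$ and $k>0$, define the tails
$$
\xi^{(k)}_{j,n}=(Z_{j,n}/c_{j,n})\,\mathbf 1(|Z_{j,n}/c_{j,n}|>k),
$$
and let $Q^{(k)}_{j,n}=Q_{|\xi^{(k)}_{j,n}|}$. The same constants $c_{j,n}$ are used in all of the following assumptions.

**Assumption 2 (Uniform $L_2$ integrability).** $\displaystyle\lim_{k\to\infty}\sup_n\sup_{j\in D_n}E\big(\xi^{(k)}_{j,n}\big)^2=0$.

**Assumption 3 (α-mixing).**

(a) $\displaystyle\lim_{k\to\infty}\sup_n\sup_{j\in D_n}\int_0^1\alpha_{\rm inv}^d(u)\,\big(Q^{(k)}_{j,n}(u)\big)^2\,du=0$;

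(b) $\alpha_{2,2}(m)\to0$ as $m\to\infty$;

(c) $\sum_{m\ge1}m^{d-1}\alpha_{1,\infty}(m)<\infty$.

**Assumption 4 (φ-mixing).** $\sum_{m\ge1}m^{d-1}\varphi_{1,1}^{1/2}(m)<\infty$, and Assumptions 3(b) and 3(c) hold.

**Assumption 5.** $\liminf_{n\to\infty}\sigma_n^2/(|D_n|M_n^2)>0$, where $M_n=\max_{j\in D_n}c_{j,n}$.

**Theorem 1.** *Let $D$ satisfy Assumption 1, and let $D_n\subset D$ be finite sets with $|D_n|\to\infty$. Let $\{Z_{j,n}\}$ be a real, zero-mean array satisfying Assumptions 2 and 5, and either Assumption 3 or Assumption 4. Then*
$$
\sigma_n^{-1}S_n\Rightarrow N(0,1).
$$

Assumptions 1, 2, 3(a) and 5, and the series condition in Assumption 4, are those of JP. Their remaining conditions imply 3(b) and 3(c), so their theorem follows in full.

**Corollary 1 (JP, Theorem 1).** *Let $|D_n|\to\infty$, and let $\{Z_{j,n}\}$ be a real, zero-mean array satisfying Assumptions 1, 2 and 5. Suppose that one of the following holds.*

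*(a) Assumption 3(a) is satisfied, $\sum_m m^{d-1}\alpha_{p,q}(m)<\infty$ for $p+q\le4$, and $\alpha_{1,\infty}(m)=O(m^{-d-\varepsilon})$ for some $\varepsilon>0$.*

*(b) $\sum_m m^{d-1}\varphi^{1/2}_{1,1}(m)<\infty$, $\sum_m m^{d-1}\varphi_{p,q}(m)<\infty$ for $p+q\le4$, and $\varphi_{1,\infty}(m)=O(m^{-d-\varepsilon})$ for some $\varepsilon>0$.*

*Then $\sigma_n^{-1}S_n\Rightarrow N(0,1)$.*

Each mixing condition has one task in the proof. Assumption 3(c) decouples a site from distant sites. Assumption 3(b) gives a law of large numbers for products of nearby variables. Assumption 3(a), or the series condition in Assumption 4, controls the truncation error.

Assumption 3(b) involves no rate, but it cannot be omitted. A familiar pairwise independent construction shows this; see Janson (1988) for examples of this kind. Take independent symmetric signs $\eta,e_1,e_2,\dots$, and on $D_n=\{1,\dots,2n\}$ put $Z_{2j-1,n}=e_j$ and $Z_{2j,n}=\eta e_j$. Each variable is independent of the family of all variables outside its own pair, so $\alpha_{1,\infty}(m)=0$ for $m\ge2$. Since $\sigma_n^2=2n$, Assumptions 2, 3(a), 3(c) and 5 hold with $c_{j,n}=1$. Yet $S_n=(1+\eta)\sum_{j\le n}e_j$ vanishes with probability at least $1/2$.

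We now compare the proof with earlier ones. For bounded fields, the argument of Bolthausen (1982), Guyon (1995) and JP bounds the contribution of sites beyond distance $m$ by a multiple of $|D_n|^{1/2}\alpha_{1,\infty}(m)$. The factor $|D_n|^{1/2}$ is what forces $m$ to grow with $n$. Lemma B.1 below yields instead a multiple of $\sum_{r\ge m}r^{d-1}\alpha_{1,\infty}(r)$, which does not involve $n$. Together with the other two observations in the Introduction, this changes the proof as follows.

| Ingredient in JP | In the present proof |
|---|---|
| Two quantile lemmas and an upper bound for $\sigma_n^2$ (their Steps 2–3) | Only the variance of the tails is estimated |
| Prokhorov metric, diagonal subsequences and an approximation theorem (Step 4) | The triangle inequality |
| A tuned radius $m_n$ and a second normalization (Step 5) | Neither is needed |
| Stein's lemma and three estimates deferred to Guyon (1995) and a longer version of JP (Step 6) | Three crude bounds, given in full, and one integration |
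| Counts of four-point configurations (their Lemma A.1(iv)–(v)) | Only sites in shells and balls are counted |

The older scheme remains in use. For example, the CLT of Pan and Pan (2024) for weakly dependent arrays relies on subsequence extraction and on rate conditions for $p+q\le4$.

Among other approaches, the closest is that of Dedecker (1998), to whom conditions of the type 3(b)–(c) go back in the stationary case. His proof uses Lindeberg's method and the ergodic theorem, and it requires stationarity on $\mathbb Z^d$ and regions with negligible boundary. Neumann (2013) applies Lindeberg's method to nonstationary arrays with a one-dimensional index. Takahata (1983) and Sunklodas (2007) apply Stein's method to weakly dependent fields on $\mathbb Z^d$. The tail of a mixing series also appears as an error term in Austern and Orbanz (2018). They assume invariance under a group and use a coefficient of the type $\alpha_{2,\infty}$, which the hypotheses of JP do not involve.

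Bolthausen's stationary theorem requires of $\alpha_{1,\infty}$ only that it be $o(m^{-d})$. Like the theorem of JP, Theorem 1 does not cover that whole range.

## 4 Concluding Remarks

For bounded arrays on a lattice satisfying Assumption 1, normal approximation at the scale $|D_n|^{1/2}$ needs only Assumptions 3(b) and 3(c). It needs neither convergence nor nondegeneracy of the variances (Lemma B.2). The other assumptions of Theorem 1 serve to approximate $\sigma_n^{-1}S_n$ in $L_2$ by such sums, and this is the only place where the α- and φ-mixing cases differ. The laws of large numbers in JP are separate results and are not treated here.

## A Appendix: Counting Sites

**Lemma A.1.** *Under Assumption 1 there is a constant $C=C(d,\rho_0)$ such that, for all $j\in D$ and all integers $r\ge0$ and $m\ge1$,*
$$
|\{l\in D:r\le\rho(j,l)<r+1\}|\le C(r+1)^{d-1},\qquad |\{l\in D:\rho(j,l)<m\}|\le Cm^d.
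$$

**Proof.** The open cubes of side $\min(\rho_0,1)$ centered at the points of $D$ are disjoint. Those centered in the first set lie in $\{x:r-1\le\rho(j,x)\le r+2\}$, whose volume is $O((r+1)^{d-1})$. This gives the first bound. Summing over $r<m$ gives the second. ∎

## B Appendix: Proof of the CLT

We write $N=|D_n|$ and mostly suppress the index $n$. All sites range over $D_n$.

### B.1 Bounded Arrays

In this subsection Assumptions 1, 3(b) and 3(c) hold, and $N\to\infty$. Each $Y_j=Y_{j,n}$ is a real measurable function of $Z_{j,n}$ such that
$$
EY_j=0,\qquad |Y_j|\le KN^{-1/2},\tag{B.1}
$$
for a fixed constant $K$. The letter $C$ denotes constants that depend only on $d$, $\rho_0$ and $K$. For an integer $m\ge1$, put
$$
W=\sum_jY_j,\qquad U_j=\sum_{l:\,\rho(j,l)<m}Y_l,\qquad \tau(m)=\sum_{r\ge m}r^{d-1}\alpha_{1,\infty}(r).
$$

**Lemma B.1.** *If $h:\mathbb R\to\mathbb C$ is Lipschitz with constant $L$, then for every $j$,*
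$$
|E[Y_j\,h(W-U_j)]|\le CL\,\tau(m)/N.
$$

**Proof.** List the sites at distance at least $m$ from $j$ as $l_1,l_2,\dots$, in order of nonincreasing distance from $j$. Let $V_0=0$ and $V_\nu=Y_{l_1}+\dots+Y_{l_\nu}$. The last of these partial sums is $W-U_j$. Since $EY_j=0$,
$$
E[Y_j\,h(W-U_j)]=\sum_\nu\operatorname{Cov}\big(Y_j,\ h(V_\nu)-h(V_{\nu-1})\big).
$$
The $\nu$-th increment is bounded by $LKN^{-1/2}$, and it depends only on sites at distance at least $\rho(j,l_\nu)$ from $j$. By (3), the $\nu$-th covariance is at most $8LK^2N^{-1}\alpha_{1,\infty}(\rho(j,l_\nu))$ in modulus. Summing with the first bound of Lemma A.1 proves the claim. ∎

**Lemma B.2.** *For every real $t$,*
$$
Ee^{itW}-\exp(-t^2EW^2/2)\to0\qquad\text{as }n\to\infty.
$$

**Proof.** Let $f(t)=Ee^{itW}$ and $v=EW^2$. Fix $m\ge1$ and put $T=\sum_jY_jU_j$.

**1. Expansion.** For given $t$, let $h(x)=e^{itx}-itf(t)x$. Then
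$$
f'(t)+tvf(t)=iE[Wh(W)],\qquad Eh'(W)=0,\qquad |h'|\le2|t|,\qquad |h''|\le t^2.
$$
Taylor's formula at $W$ gives $h(W)=h(W-U_j)+U_jh'(W)+R_j$, with $|R_j|\le t^2U_j^2/2$. Multiply by $Y_j$, sum over $j$ and take expectations. Because $Eh'(W)=0$, we may center $T$, and so
$$
E[Wh(W)]=\sum_jE[Y_jh(W-U_j)]+E[(T-ET)h'(W)]+\sum_jE[Y_jR_j].
$$
By Lemma B.1, the first term is at most $C|t|\tau(m)$ in modulus. The second is at most $2|t|(\operatorname{Var}T)^{1/2}$. The third is at most $Ct^2m^{2d}N^{-1/2}$, since $|U_j|\le Cm^dN^{-1/2}$. Hence, for all real $t$,
$$
|f'(t)+tvf(t)|\le C(|t|+t^2)\,\varepsilon_n(m),\qquad
\varepsilon_n(m)=\tau(m)+(\operatorname{Var}T)^{1/2}+m^{2d}N^{-1/2}.\tag{B.2}
$$

**2. The variance of $T$.** The variance of $T$ is the sum of $\operatorname{Cov}(Y_jY_l,\,Y_{j'}Y_{l'})$ over all sites with $\rho(j,l)<m$ and $\rho(j',l')<m$. Each pair $(j,j')$ contributes at most $Cm^{2d}$ terms.

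Let $r\ge1$ be an integer. If $\rho(j,j')\ge r+2m$, then $\{j,l\}$ and $\{j',l'\}$ are at distance at least $r$, and (3) bounds each term by $8K^4N^{-2}\alpha_{2,2}(r)$. There are at most $CN(r+2m)^d$ other pairs $(j,j')$, and each of their terms is bounded by $K^4N^{-2}$. Therefore
$$
\operatorname{Var}T\le Cm^{2d}\big[\alpha_{2,2}(r)+(r+2m)^d/N\big].
$$
Let $n\to\infty$ and then $r\to\infty$. By Assumption 3(b), $\operatorname{Var}T\to0$. Thus $\varepsilon_n(m)\to\tau(m)$ for each fixed $m$.

**3. Integration.** Differentiating $e^{vs^2/2}f(s)$ and using $f(0)=1$, we get
$$
f(t)-e^{-vt^2/2}=\int_0^te^{-v(t^2-s^2)/2}\,\big[f'(s)+svf(s)\big]\,ds.
$$
The exponential factor is at most $1$, so (B.2) gives
$$
\limsup_{n\to\infty}|f(t)-e^{-vt^2/2}|\le C(t^2+|t|^3)\,\tau(m).
$$
The left side does not depend on $m$, and $\tau(m)\to0$ by Assumption 3(c). ∎

### B.2 Proofs of the Theorem and the Corollary

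**Proof of Theorem 1.**

**1. Truncation.** Put $a_j=c_{j,n}/\sigma_n$. By Assumption 5 there is a constant $A$ such that $0<a_j\le AN^{-1/2}$ for all $j$ and all large $n$. We consider only such $n$.

Fix $k>0$ and abbreviate $X_j=Z_{j,n}/c_{j,n}$, $\xi_j=\xi^{(k)}_{j,n}$ and $Q_j=Q^{(k)}_{j,n}$. Since $|X_j-\xi_j|\le k$, the variables
$$
Y_j=a_j\big[X_j-\xi_j-E(X_j-\xi_j)\big]
$$
satisfy (B.1) with $K=2kA$. Let $W=\sum_jY_j$. As $EX_j=0$, we have $\sigma_n^{-1}S_n-W=\sum_ja_j(\xi_j-E\xi_j)$. Consequently,
$$
\|\sigma_n^{-1}S_n-W\|_2\le A\,\delta(k),\qquad\text{where}\quad
\delta(k)^2=\sup_n\frac1N\sum_{j,l}|\operatorname{Cov}(\xi_j,\xi_l)|.\tag{B.3}
$$

**2. The tails.** We show that $\delta(k)\to0$ as $k\to\infty$. In this step $C$ depends only on $d$ and $\rho_0$.

Under Assumption 3, apply (1), the inequality $2Q_jQ_l\le Q_j^2+Q_l^2$, and symmetry in $j$ and $l$:
$$
\sum_{j,l}|\operatorname{Cov}(\xi_j,\xi_l)|\le4\sum_j\int_0^1\big|\{l:\alpha_{1,1}(\rho(j,l))>u\}\big|\;Q_j^2(u)\,du.
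$$
Every site counted in the integrand satisfies $\rho(j,l)<\alpha_{\rm inv}(u)+1$. By Lemma A.1 there are at most $C(1+\alpha_{\rm inv}^d(u))$ such sites. Hence
$$
\delta(k)^2\le C\sup_{n,j}\Big[E\xi_j^2+\int_0^1\alpha_{\rm inv}^d(u)\,Q_j^2(u)\,du\Big],
$$
which tends to zero by Assumptions 2 and 3(a).

Under Assumption 4, inequality (2) and Lemma A.1 give
$$
\delta(k)^2\le C\,\Big(\sup_{n,j}E\xi_j^2\Big)\sum_{r\ge0}(r+1)^{d-1}\varphi_{1,1}^{1/2}(r).
$$
The series is finite, so this tends to zero by Assumption 2.

**3. The limit.** By (B.3),
$$
|Ee^{itS_n/\sigma_n}-Ee^{itW}|\le|t|A\delta(k).
$$
Since $\|\sigma_n^{-1}S_n\|_2=1$, (B.3) also gives $|\,\|W\|_2-1\,|\le A\delta(k)$. The function $x\mapsto e^{-t^2x^2/2}$ is Lipschitz with constant $|t|$, so
$$
|\exp(-t^2EW^2/2)-e^{-t^2/2}|\le|t|A\delta(k).
$$
Combining these two bounds with Lemma B.2, applied for the fixed $k$, yields
$$
\limsup_{n\to\infty}\big|Ee^{itS_n/\sigma_n}-e^{-t^2/2}\big|\le2|t|A\,\delta(k).
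$$
Let $k\to\infty$ and apply Lévy's continuity theorem. ∎

**Proof of Corollary 1.** In case (a), the series condition with $p=q=2$ implies Assumption 3(b), and $\alpha_{1,\infty}(m)=O(m^{-d-\varepsilon})$ implies Assumption 3(c). Thus Assumption 3 holds. In case (b) the same two conclusions follow from $\alpha_{p,q}\le\varphi_{p,q}$, so Assumption 4 holds. Theorem 1 applies in either case. ∎

## References

Austern, M., Orbanz, P., 2018. Limit theorems for invariant distributions. arXiv:1806.10661.

Bolthausen, E., 1982. On the central limit theorem for stationary mixing random fields. *Annals of Probability* 10, 1047–1050.

Bradley, R.C., 2007. *Introduction to Strong Mixing Conditions*. Kendrick Press.

Dedecker, J., 1998. A central limit theorem for stationary random fields. *Probability Theory and Related Fields* 110, 397–426.

Guyon, X., 1995. *Random Fields on a Network: Modeling, Statistics, and Applications*. Springer.

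Ibragimov, I.A., 1962. Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7, 349–382.

Janson, S., 1988. Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* 23, 439–448.

Jenish, N., Prucha, I.R., 2009. Central limit theorems and uniform laws of large numbers for arrays of random fields. *Journal of Econometrics* 150, 86–98.

Neumann, M.H., 2013. A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. *ESAIM: Probability and Statistics* 17, 120–134.

Pan, Y., Pan, J., 2024. Asymptotic theory and inference for non-stationary and non-mixing triangular arrays of random fields. arXiv:2408.07429.

Rio, E., 1993. Covariance inequalities for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 29, 587–597.

Rio, E., 1995. About the Lindeberg method for strongly mixing sequences. *ESAIM: Probability and Statistics* 1, 35–61.

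Stein, C., 1972. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* 2, 583–602.

Sunklodas, J., 2007. On normal approximation for strongly mixing random fields. *Teoriya Veroyatnostei i ee Primeneniya* 52, 60–68.

Takahata, H., 1983. On the central limit theorem for weakly dependent random fields. *Yokohama Mathematical Journal* 31, 67–77.

Tikhomirov, A.N., 1980. On the convergence rate in the central limit theorem for weakly dependent random variables. *Teoriya Veroyatnostei i ee Primeneniya* 25, 800–818.
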